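# A Polylogarithmic Lower Bound for Fully Complex Multilayer Perceptrons Built from the Exponential Function

Claude

*Autonomous unpublished manuscript*

We study how many neurons a fully complex multilayer perceptron (MLP) needs to approximate a nonholomorphic mapping outside a set of small measure. The activation functions considered are $e^z$, $\sin z$, $\sinh z$, $\tan z$, $\tanh z$, and $e^{1/z}$, in any combination. Depth, connectivity, and the size and precision of the weights are unrestricted, so the usual counting arguments do not apply. We prove three theorems. First, where the output of such a network is bounded, it splits, apart from a small set, into a controlled number of pieces on which it is nearly complex affine. Second, a network with $N$ neurons is within $\varepsilon$ of $\bar z$ on a part of the unit square of area at most $2^{CN^5}\varepsilon^{c/N^2}$. Third, every twice continuously differentiable mapping that violates the Cauchy-Riemann equations requires at least a constant times $(\log(1/\varepsilon))^{1/7}$ neurons, even if an exceptional set of sufficiently small fixed measure is allowed. Since $O(\log(1/\varepsilon))$ neurons with activation $\tanh z$ suffice for $\bar z$, the bound is correct up to its exponent. It fails if the branch cut of $\operatorname{arctanh} z$ is also available.

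## 1 Introduction

Kim and Adalı (2003) proposed that the approximation ability of a fully complex MLP is governed by the singularities of its activation function. They argued that these networks are parsimonious. They also suggested, on the strength of Picard's theorem, that an essential singularity such as that of $e^{1/z}$ could be especially efficient, and they left its study for later work.

Their claim of uniform approximation on complex domains is false in general (Voigtlaender, 2023). The efficiency question remains meaningful if a small set of inputs may be discarded. It matters because the mappings of interest in signal processing are often not holomorphic. Examples are the conjugate $\bar z$, the power $|z|^2$, and the amplifier distortion $z|z|^2$.

There is reason to expect extreme efficiency. Some real networks with a periodic activation approximate every continuous function with a fixed number of neurons (Yarotsky, 2021). In the complex plane, two elementary neurons, one of them with a branch cut, approximate $\bar z$ to any accuracy. A single neuron with a suitable meromorphic activation does the same (see section 4.2).

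In this letter, we show that nothing of this kind happens for the single-valued activation functions built from $e^z$. For a smooth nonholomorphic target, the error in measure of a network with $N$ neurons is at least $\exp(-C_fN^7)$, whatever the depth and the weights. For $\bar z$, it follows that these activations improve on plain arithmetic by at most a polynomial in the size. We do not determine the best exponent, which for $\bar z$ lies between 1 and 7.

Section 2 reviews earlier work and defines the networks. Section 3 states the theorems and explains the method. Section 4 gives upper bounds and examples that mark the limits of the result, and section 5 is a summary. The proofs are in the appendix.

## 2 Complex-Valued MLPs

### 2.1 Earlier Work

Voigtlaender (2023) characterized the complex activation functions that give uniform universal approximation, under mild regularity assumptions. He showed that entire activations fail at every depth and that shallow networks with isolated singularities also fail. Approximation rates for nonholomorphic activations were obtained by Caragea, Lee, Maly, Pfander, and Voigtlaender (2022) and by Geuchen and Voigtlaender (2023).

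Lower bounds on network size usually need bounded weights, a continuous choice of weights, or a finite Vapnik-Chervonenkis dimension. Others charge for the bits in the weights (Vozmishchev, 2026). For real sigmoidal networks, a dimension bound follows from the theory of Khovanskii (1991), as shown by Karpinski and Macintyre (1997). It is lost over $\mathbb C$, where the exponential function is periodic.

Periodicity is a real source of approximation power. It gives root-exponential rates (Yarotsky & Zhevnerchuk, 2020) and, together with $\arcsin$, universal formulas of fixed size (Laczkovich & Ruzsa, 2000; Yarotsky, 2021). The closest negative results are those of Yarotsky (2023), for real inputs. He excluded fixed-size universality for networks with one transcendental layer, and for sine networks with two hidden layers and one neuron in the second. To our knowledge, the literature contains no quantitative lower bound for approximation in measure by fully complex networks with periodic activations, arbitrary depth, and arbitrary weights.

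### 2.2 Activation Functions and Circuits

It is convenient to treat all the activations at once.

**Definition 1.** *Exponential circuit. An exponential circuit with $n$ gates is a sequence $v_1,\dots,v_n$ in which each $v_i$ has one of the forms*

$$\exp(L),\qquad L\cdot L',\qquad 1/L .$$

*Here $L$ and $L'$ are affine functions, with arbitrary complex coefficients, of the inputs and of $v_1,\dots,v_{i-1}$. The output $F$ is an affine function of the inputs and all the gates.*

The output is defined and holomorphic on the open set where no division by zero occurs. An inequality involving $F(z)$ is understood to fail where $F(z)$ is undefined.

Each of $e^z$, $\sin z$, $\sinh z$, $\tan z$, $\tanh z$, and $e^{1/z}$ costs at most two gates. For example, $\tanh L=1-2/(e^{2L}+1)$. By a *network* we mean any feedforward network with an affine output, with skip connections allowed. A network with $N$ of these neurons is then a circuit with at most $2N$ gates. Products of neurons, as used by Kim and Adalı (2003), cost one more gate per multiplication.

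## 3 Approximation of Nonholomorphic Mappings

### 3.1 Background

Two examples show the difficulties. For large $t$, the function $\tanh(e^{tz})$ is close to $\operatorname{sign}\cos(t\operatorname{Im}z)$ on most of the unit square. It oscillates arbitrarily fast, so no bound on the number of connected pieces is possible. However, it is close to only two holomorphic functions, the constants $\pm1$.

The function $(\exp(e^{-tz})-1)e^{tz}$ is close to 1 on most of the square, because an arbitrarily small term is amplified. Hence small terms inside a network cannot be dropped.

The first theorem shows that the behavior in the first example is general, in spite of the cancellations seen in the second.

### 3.2 Main Results

Let $I$ be the unit square in $\mathbb C$. The letter $C$ denotes absolute constants.

**Theorem 1.** *Let $F$ be the output of an exponential circuit with one input and $n\ge2$ gates, and put $M=2^{Cn^5}$. Let $1/\theta\ge2$ be an integer, and divide $I$ into squares of side $\rho=\theta^{25n^2}$. After removal of a set of area at most $M\theta^{1/4}$, the set $\{z\in I:|F(z)|\le1\}$ meets each square in a union of at most $M$ measurable sets. For each such set $A$, there is $b\in\mathbb C$ with*

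$$|F(z')-F(z)-b(z'-z)|\le2\theta|z'-z|\qquad(z,z'\in A).\tag{3.1}$$

The proof is in the appendix.

The sets $A$ may be interleaved at arbitrarily fine scales. What matters is that their number in each square depends on neither the weights nor $\theta$. A function with $\partial f/\partial\bar z\ne0$ can follow a complex affine function only along a thin strip, and this gives the next result.

**Theorem 2.** *Let $f$ be twice continuously differentiable in the real sense on the closed square $I$, with $|\partial f/\partial\bar z|\ge a>0$. For every exponential circuit with one input and $n\ge2$ gates, and every $0<\varepsilon<1$,*

$$\operatorname{area}\{z\in I:|F(z)-f(z)|\le\varepsilon\}\le C_f\,2^{Cn^5}\,\varepsilon^{1/(104n^2)}.$$

*The constant $C_f$ depends only on $a$ and on a bound for the $C^2$ norm of $f$.*

The proof is in the appendix.

**Theorem 3.** *Let $f$ be a measurable function on an open set $U\subset\mathbb C^d$. Suppose that $f$ is $C^2$ near some point at which the Cauchy-Riemann equations fail. Then there are $\delta_f,c_f>0$ with the following property. If $0<\varepsilon<1$, and a network with $N\ge1$ neurons from the list in section 2.2 satisfies $|F-f|\le\varepsilon$ on $U$ outside a set of measure at most $\delta_f$, then*

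$$N\ge c_f\,(\log(1/\varepsilon))^{1/7}.$$

The proof is in the appendix.

The theorem applies to $\bar z$, $|z|^2$, and $z|z|^2$. It also applies to a single split-tanh neuron, which therefore cannot be simulated to arbitrary accuracy by a fixed number of these fully complex neurons.

### 3.3 Method

At each input, we divide the small integer combinations of the exponents into slowly and rapidly varying ones. The rapid ones are replaced by free variables. On a region where the slow ones stay nearly constant, Khovanskii's theorem applies locally and limits the Fourier terms that can dominate a gate. One term then dominates, except near finitely many hyperplanes.

A holomorphic function with a large, nearly constant derivative has a rapidly varying real part. The actual exponents therefore seldom lie near those hyperplanes. Away from them, the other terms are small even in Lipschitz norm. This gives the nearly constant derivatives needed at the next gate and closes an induction.

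Expansion in dominant exponential monomials is an idea from the asymptotics of exp-log functions and transseries (Richardson, Salvy, Shackell, & van der Hoeven, 1996; van der Hoeven, 2001). Monomial behavior on long annuli is central to Binyamini and Novikov (2019). The role of integer relations among exponents goes back to Ax (1971). We borrow these ideas but do not use their theorems.

## 4 Examples

### 4.1 Upper Bounds for the Conjugate

Let $0<\varepsilon,\delta<1/2$ and $L=\lceil\log_2(4/\varepsilon)\rceil$. We use the familiar extraction of binary digits (compare Bartlett, Maiorov, & Meir, 1998). Starting from $u_0=z\in I$, put

$$p_l=S(u_l-\tfrac12),\qquad q_l=S(-iu_l-\tfrac12),\qquad u_{l+1}=2u_l-p_l-iq_l .$$

If $S$ is the indicator of the right half-plane, then $p_l$ and $q_l$ are the binary digits of $\operatorname{Re}z$ and $\operatorname{Im}z$. Hence $\sum_{l<L}2^{-l-1}(p_l-iq_l)$ is within $\varepsilon/2$ of $\bar z$.

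Now take $S(u)=(1+\tanh tu)/2$. As $t\to\infty$, the output converges to the previous one at every $z$ with nondyadic coordinates. So $2L$ neurons achieve error $\varepsilon$ outside a set of area $\delta$.

Alternatively, take

$$S(u)=\Big[1+\Big(\frac{1-u}{1+u}\Big)^{2^k}\Big]^{-1},$$

which uses $k+2$ gates and no exponential. Outside area $\delta$, all the exact arguments of $S$ have real part at least $s=\delta/(4L)$ in modulus. For $|u|\le3$ and $|\operatorname{Re}u|\ge s/2$, this $S$ differs from the indicator by at most $s2^{-L-2}$, for a suitable $k=O(\log(L/\delta))$. The errors in the $u_l$ then stay below $s/2$, and the output error is at most $\varepsilon$. Thus $O(L\log(L/\delta))$ arithmetic gates suffice.

By theorem 2, adding exponential gates cannot reduce this number below a constant times $L^{1/7}$.

### 4.2 Other Singularities

With the principal branch, $\operatorname{arctanh}(\tanh tz)$ has real part $t\operatorname{Re}z$ and imaginary part in $(-\pi/2,\pi/2)$ for almost every $z$. Therefore

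$$\Big|\frac2t\operatorname{arctanh}(\tanh tz)-z-\bar z\Big|\le\frac\pi t\quad\text{almost everywhere}.$$

Two neurons give any accuracy, so theorem 3 fails once this branch cut is added.

It also fails for general single-valued meromorphic activations. For the Weierstrass zeta function of the lattice $\mathbb Z+i\mathbb Z$, the difference $\zeta(z)-\pi\bar z$ is doubly periodic. Hence $\zeta(tz)/(\pi t)\to\bar z$ in measure on $I$. This activation even satisfies an algebraic differential equation.

## 5 Summary

Fully complex networks built from the exponential function and arithmetic obey an approximate form of the Cauchy-Riemann equations, with bounds that depend only on their size. A smooth nonholomorphic target therefore requires at least a fixed power of $\log(1/\varepsilon)$ neurons, even when a small fixed set of inputs is discarded. For $\bar z$ and the activation $\tanh z$, the required number lies between constant multiples of $(\log(1/\varepsilon))^{1/7}$ and $\log(1/\varepsilon)$.

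The gap between these exponents remains. Our proof uses planar measure, and it says nothing about inputs confined to a real interval.

## Appendix

### A.1 Constants

Fix a circuit with one input and $n\ge2$ gates. Let $V=2^{Cn^2}$ be the constant of lemma 2 below. Put

$$R=2^{C_1n^2},\qquad H=(2n)^{n+1}R,\qquad B=(3nH)^n .$$

Since $\log B=O(C_1n^3)$, we can fix the integer $C_1$ so large that

$$\sum_{p\ge R/2}(2B(p+1)+1)^ne^{V-p}<\frac1{4B},\qquad 2Be^V\le e^R,\tag{A.1}$$

and that $R$ exceeds all other absolute constants below.

Theorem 1 is trivial if $M\theta^{1/4}\ge1$, so we assume $\theta\le B^{-100}$. Put

$$K=\theta^{-10n},\qquad T=\theta^{-2},\qquad \kappa=e^{-1/\theta}.$$

We use freely that $\kappa^{1/10}$ is smaller than $\theta^{CR}$ and $\theta^{Cn^2}$. For a function $u$ on $A\subset\mathbb C$, let $\|u\|_A$ be $\sup_A|u|$ plus its Lipschitz constant on $A$. This norm is submultiplicative. Dot products are bilinear.

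### A.2 Slow and Rapid Exponents

Let $g=(g_1,\dots,g_m)$, $m\le n$, be the arguments of the exponential gates, in order. Put $H_s=(2n)^sR$ and $\Omega_s=(K/\theta^2)^s$. For $z$ in the domain of $F$, let

$$\Lambda_s(z)=\operatorname{span}_{\mathbb R}\{a\in\mathbb Z^m:|a|\le H_s,\ |a\cdot g'(z)|\le\Omega_s\}.$$

These spaces increase with $s$, so $\Lambda_s(z)=\Lambda_{s+1}(z)$ for a first $s\le n$. Call $(s,\Lambda_s(z))$ the *type* of $z$. There are at most $(n+1)B^n$ types. Until section A.6, we consider only the points of one type $(s,\Lambda)$.

Choose an integer basis $b_1,\dots,b_q$ of $\Lambda$ with $|b_l|\le H_s$. Let $W=\Lambda^\perp$, and let $\Gamma$ be the orthogonal projection of $\mathbb Z^m$ onto $W$. It is the dual lattice of $W\cap\mathbb Z^m$. Call $\alpha\in\Gamma$ *short* if $|\alpha|\le R$.

By subtracting integer multiples of the $b_l$, we see that a short vector is the projection of some $a\in\mathbb Z^m$ with

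$$|a|\le R+nH_s\le H_{s+1}\le H.\tag{A.2}$$

In particular, there are at most $B$ short vectors.

**Lemma 1.** *Nonzero vectors of $\Gamma$ have length at least $1/B$. Suppose that $\alpha=\sum t_l\alpha_l\in\Gamma$, where the $\alpha_l$ are short and linearly independent. Then each nonzero $t_l$ has $|t_l|\ge1/B$. If $\alpha$ is short, then $\sum|t_l|\le B$.*

*Proof.* Let $a\in\mathbb Z^m$ project to $\alpha\ne0$. Then $|\alpha|$ is the volume spanned by $a,b_1,\dots,b_q$, which is at least 1, divided by the volume spanned by $b_1,\dots,b_q$, which is at most $H^n$.

Choose representatives $a_l$ of the $\alpha_l$ as in equation A.2. Together with $b_1,\dots,b_q$, they are independent, and $a$ is a combination of these vectors with coefficient $t_l$ on $a_l$. By Cramer's rule, $t_l$ is a ratio of integer minors. The denominator is at most $H^n$ in modulus, and so is the numerator if $|a|\le H$. ∎

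By packing, a ball of radius $t$ contains at most $(2Bt+1)^n$ points of $\Gamma$. Consequently,

$$\sum_{\alpha\in\Gamma\setminus0}e^{-T|\alpha|/(2R)}\le\sum_{p\ge1}(2p+3)^ne^{-Tp/(2RB)}\le\kappa^3.\tag{A.3}$$

Call an index $j$ *slow* if it is the position of the last nonzero coordinate of some vector in $\Lambda$, and *free* otherwise. For slow $j$, there is a unique $\lambda_j\in\Lambda$ with coordinate 1 at $j$ and 0 at the other slow indices. Its coordinates beyond $j$ vanish. Put

$$\gamma_j=\lambda_j\cdot g\ \ (j\text{ slow}),\qquad \gamma_j=0\ \ (j\text{ free}),\qquad w(z)=g(z)-\gamma(z).$$

Then $w(z)\in W+iW$. For $\alpha\in\Gamma$, write $k_\alpha(z)=\alpha\cdot w(z)$.

At a point of the given type, $\Lambda$ has a basis among the integer vectors that define $\Lambda_s(z)$. Cramer's rule on the slow coordinates expresses $\lambda_j$ in that basis with coefficients at most $H^n$. Hence $|\gamma_j'|\le B\Omega_s$.

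If $\alpha\ne0$ is short, its representative in equation A.2 is not in $\Lambda_{s+1}(z)$. Hence

$$|k_\alpha'|=|a\cdot g'-a\cdot\gamma'|\ge\Omega_{s+1}-B^2\Omega_s\ge K\Omega_s/\theta.$$

We now take $\theta/\Omega_s$ as the unit of length in the $z$-plane. At all points of the type, we then have

$$|\gamma_j'|\le1,\qquad |k_\alpha'|\ge K\quad(\alpha\ne0\text{ short}).\tag{A.4}$$

Let $\Gamma_j$ consist of those $\alpha\in\Gamma$ for which the functional $w\mapsto\alpha\cdot w$ on $W$ depends only on $w_1,\dots,w_j$. For such $\alpha$, the function $k_\alpha$ is a linear combination of the $g_l$ with $l\le j$ free. The short vectors of $\Gamma_j$ span it over $\mathbb R$, since they include the projections of the first $j$ coordinate vectors.

### A.3 Charts

We *lift* the circuit to independent variables $(z,w)\in\mathbb C\times(W+iW)$, and denote lifts by hats. Affine functions, products, and reciprocals are computed as before. The $j$th exponential gate is replaced by

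$$\exp(w_j+\hat\gamma_j(z,w)),$$

where $\hat\gamma_j=\lambda_j\cdot\hat g$ for slow $j$, and $\hat\gamma_j=0$ for free $j$.

Each $\hat\gamma_j$ is affine in $z$ and the earlier lifted gates, so the definition is recursive. All lifts have the periods $2\pi i(W\cap\mathbb Z^m)$ in $w$. Substituting $w=w(z)$ recovers the original circuit.

At *stage* $i$, $0\le i\le n$, let $j$ be the number of exponential gates among $v_1,\dots,v_i$. A *signal* is an affine expression in $z,v_1,\dots,v_i$. Put

$$r=\theta^i,\qquad \eta_i=C_0^{\,i}\theta^{1/3}\le\theta^{1/4},$$

where $C_0$ is an absolute constant fixed in section A.5.

**Definition 2.** *Chart. A chart at stage $i$ is a triple $(Q,A,\Pi)$. Here $Q$ is a grid square of side $r$ and center $z_Q$, and $A\subset Q$ is a nonempty measurable set of points of the given type. The set $\Pi\subset W$ is given by finitely many inequalities $\alpha\cdot x<c$, with $\alpha\in\Gamma_j$ short and nonzero. We require the following.*

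*(C1) The first $i$ lifted gates are defined and holomorphic on*

$$\mathcal D=\{|z-z_Q|<8r,\ \operatorname{Re}w\in\Pi\}.$$

*Each $\hat\gamma_l$, $l\le j$, stays within distance 1 of a constant on $\mathcal D$.*

*(C2) For each defining inequality of $\Pi$ and each $z\in A$,*

$$c-\operatorname{Re}k_\alpha(z)\ge|k_\alpha'(z)|^{1/4}+(n+1-i)T .$$

*(C3) Let $k=k_\alpha$, with $\alpha\in\Gamma_j$ short and nonzero. If $z,z'\in A$ and $|z'-z|\le|k'(z)|^{-1/2}$, then*

$$|k(z')-k(z)-k'(z)(z'-z)|\le\eta_i|k'(z)||z'-z|,\qquad |k'(z')-k'(z)|\le\eta_i|k'(z)| .$$

On a chart, the lift of a signal has a Fourier expansion

$$\hat h(z,w)=\sum_{\alpha\in\Gamma_j}c_\alpha(z)e^{\alpha\cdot w}.$$

Call $h$ *centered* if $c_0(z_Q)=0$. Any signal can be centered by subtracting a constant. Let $D_t$ be the closed disc $|z-z_Q|\le tr$, and put

$$\mu_t(x)=\max\{|\hat h(z,w)|:z\in D_t,\ \operatorname{Re}w=x\}.$$

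**Lemma 2.** *There is $V=2^{Cn^2}$ with the following property. If the closed ball of radius 3 about $x$ lies in $\Pi$, then*

$$\mu_4(x)\le e^V\mu_2(x),\qquad \mu_2(x')\le e^V\mu_2(x)\quad(x'\in W,\ |x'-x|=1).$$

*Proof.* We use this case of the theorem of Khovanskii (1991, section 1.4). Consider $O(n)$ real equations in equally many unknowns. Suppose that they are polynomials of degree at most 2 in the unknowns and in $e^{s_l},\cos t_l,\sin t_l$ for $l\le n$, where the $s_l$ and $t_l$ are among the unknowns. If each $t_l$ is confined to an interval of length less than $\pi$, then there are at most $2^{O(n^2)}$ nondegenerate solutions.

Restrict $\hat h$ to an affine disc in $\mathcal D$, parameterized by $|\zeta|<2$, with $|dw/d\zeta|\le1$. Call the restriction $u$, and suppose that it is not constant. Take $\zeta$, the lifted gates, and their exponents as unknowns. The equation $u(\zeta)=y$ then becomes a system of the above kind.

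The gate equations are triangular, so a solution is nondegenerate whenever $u'(\zeta)\ne0$. By (C1), the imaginary part of each exponent stays in an interval of length 6, which we cut into three parts. Thus $u$ takes almost every value at most $p=2^{O(n^2)}$ times. This bound is independent of $\Lambda$ and of the weights.

Next we use the classical length-area argument (see Hayman, 1994). Suppose that every circle $|\zeta|=t$, $1<t<2$, contains a point with $|u|\le1$, and that $L=\log|u(0)|>0$. By the maximum principle, the function $\min(\log^+|u|,L)$ takes both values 0 and $L$ on each circle. Its Dirichlet integral is therefore at least $L^2\log2/(2\pi)$. By change of variables, it is at most $2\pi pL$. Hence $L\le57p=:V$.

For the first inequality, apply this to $\hat h/\mu_2(x)$ on the disc $(z_0+2r\zeta,w)$, where $|z_0-z_Q|=4r$ and $\operatorname{Re}w=x$. Each of the circles meets $D_2$. For the second, use the disc $(z,x'+iy+\zeta(x-x'))$, where $z\in D_2$ and $y\in W$. Each circle meets the line $\operatorname{Re}\zeta=1$, on which $\operatorname{Re}w=x$. ∎

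**Lemma 3.** *On a chart, let $k=k_\alpha$ with $\alpha\in\Gamma_j$ short and nonzero. For every real $c$, the set*

$$Z=\{z\in A:|\operatorname{Re}k(z)-c|\le2|k'(z)|^{1/4}\}$$

*has area at most $C\theta^{1/4}r^2$.*

*Proof.* For $z\in Z$, put $t(z)=|k'(z)|^{-1/2}\le K^{-1/2}\le r$. If $z'\in Z$ and $|z'-z|\le t(z)$, then (C3) gives

$$|\operatorname{Re}(k'(z)(z'-z))|\le6|k'(z)|^{1/4}+\eta_i|k'(z)|t(z).$$

Inside this disc, $Z$ therefore lies in a strip of half-width $(6K^{-1/4}+\eta_i)t(z)$. By the Vitali covering lemma, countably many of these discs cover $Z$, while the concentric discs of one-fifth the radius are disjoint. Their squared radii sum to at most $Cr^2$. ∎

The next lemma controls differences between points of $A$ without joining them by a path.

**Lemma 4.** *Suppose that $A$ and $\Pi$ satisfy (C3), and satisfy (C2) with the last term omitted. For nonzero $\alpha\in\Gamma_j$ with $s_\alpha=\sup_{x\in\Pi}\alpha\cdot x<\infty$, put $\tau_\alpha=\exp(k_\alpha-s_\alpha)$. Then*

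$$\sum_\alpha\|\tau_\alpha\|_A\le\kappa^2 .$$

*Proof.* Fix $z\in A$. List the nonzero short vectors $\beta\in\Gamma_j$ in order of increasing $|k_\beta'(z)|$, and keep each one that is not in the span of its predecessors. This gives a basis $\alpha_l$ of the span of $\Gamma_j$. Put $\omega_l=|k_{\alpha_l}'(z)|$. A short $\beta$ is a combination of those $\alpha_l$ with $\omega_l\le|k'_\beta(z)|$.

Write $\alpha=\sum t_l\alpha_l$, and put $X=\sum|t_l|\omega_l^{1/4}$. Choose $\xi\in W$ with

$$\alpha_l\cdot\xi=\operatorname{sign}(t_l)\,\omega_l^{1/4}/B .$$

By lemma 1, $|\beta\cdot\xi|\le|k_\beta'(z)|^{1/4}$ for every short $\beta\in\Gamma_j$. So $\operatorname{Re}w(z)+\xi$ lies in the closure of $\Pi$, which gives

$$|\tau_\alpha(z)|\le e^{-X/B}.$$

Put $Y=(BX)^4$. Lemma 1 shows that $\omega_l\le Y$ whenever $t_l\ne0$, and hence that $\sum|t_l|\omega_l\le Y$.

Let $z'\in A$ satisfy $|\tau_\alpha(z')|\le|\tau_\alpha(z)|$. If $|z'-z|\le1/Y$, then (C3) for the relevant $\alpha_l$ gives $|k_\alpha(z')-k_\alpha(z)|\le2Y|z'-z|$. Since $|e^u-e^v|\le\max(|e^u|,|e^v|)|u-v|$, we obtain

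$$|\tau_\alpha(z')-\tau_\alpha(z)|\le2Ye^{-X/B}|z'-z|.$$

If $|z'-z|>1/Y$, the same bound follows from the triangle inequality.

By equation A.4, $X\ge K^{1/4}\max(1/B,|\alpha|/R)$. Therefore

$$2Ye^{-X/B}\le e^{-X/(2B)}\le e^{-T|\alpha|}.$$

The last bound does not depend on $z$, so $\|\tau_\alpha\|_A\le2e^{-T|\alpha|}$. Now sum, using equation A.3. ∎

### A.4 Dominant Terms

**Lemma 5.** *Take a chart at stage $i$ and at most $B$ signals whose lifts are not identically zero. After removal of area at most $B^4\theta^{1/4}r^2$, the set $A$ splits into measurable sets $A'$ without isolated points. Each $A'$ lies in a grid square $Q'$ of side $\theta r$, and each $Q'$ contains at most $B^{4n}$ of them. Each $A'$ has a polyhedron $\Pi'\subset\Pi$, with short normals in $\Gamma_j$, for which (C2) holds with $i+1$ in place of $i$.*

*Let $D'$ be the disc of radius $8\theta r$ about the center of $Q'$, and let $\mathcal D'=\{z\in D',\operatorname{Re}w\in\Pi'\}$. Each of the signals has the form*

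$$\hat h=a\,e^{\beta\cdot w}\big(\varphi(z)+E(z,w)\big)\quad\text{on }\mathcal D',\tag{A.5}$$

*where $a>0$, $\beta\in\Gamma_j$ is short, $\varphi$ is holomorphic, and the following hold.*

1. *$|E|\le\kappa$ on $\mathcal D'$, and $\|E(z,w(z))\|_{A'}\le\kappa$.*
2. *On $D'$, we have $\kappa^{1/10}\le|\varphi|\le1$ and $|\varphi'/\varphi|\le\theta^{-3/5}/r$. If $h$ is centered and $\beta=0$, then also $|\varphi'|\ge\kappa^{1/10}$ and $|\varphi''/\varphi'|\le\theta^{-3/5}/r$.*
3. *If $\beta\ne0$, then $h$ is small or large. Small means that $|\hat h|\le\kappa$ on $\mathcal D'$ and $\|h\|_{A'}\le\kappa$. Large means that $|h|\ge1/\kappa$ and $|k_\beta'|\le\kappa|h|$ on $A'$.*

*Proof.* To *shrink* a polyhedron by $t$ is to lower each constant $c$ by $t$. The closed ball of radius $t/R$ about any point of the result lies in the original polyhedron. Let $\Pi_0$ be $\Pi$ shrunk by $T/2$.

*Step 1: the largest term has a short frequency.* For one of the signals, put $a_\alpha=\max_{D_2}|c_\alpha|$. Let $x\in\Pi_0$ and $\alpha\ne0$. The Fourier coefficient estimate at $x+\alpha/|\alpha|$ and lemma 2 give

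$$a_\alpha e^{\alpha\cdot x}\le e^{V-|\alpha|}\mu_2(x).$$

By equation A.1, the terms with $|\alpha|>R/2$ sum to less than $\mu_2(x)/(4B)$. All the terms together sum to at least $\mu_2(x)$, and at most $B$ have $|\alpha|\le R/2$. So a largest term has an index $\beta$ with $|\beta|\le R/2$, and it is at least $\mu_2(x)/(2B)$.

The first inequality of lemma 2 now shows that $\varphi=c_\beta/a_\beta$ satisfies

$$\max_{D_2}|\varphi|=1,\qquad\max_{D_4}|\varphi|\le2Be^V\le e^R.\tag{A.6}$$

*Step 2: hyperplanes.* For each signal, consider the hyperplanes

$$a_\alpha e^{\alpha\cdot x}=a_\beta e^{\beta\cdot x}\ \ (\alpha\ne\beta),\qquad a_\beta e^{\beta\cdot x}=1\ \ (\beta\ne0),$$

over indices of length at most $R/2$ with nonzero coefficients. In all, there are at most $B^3$ hyperplanes, and their normals are short. They cut $W$ into at most $(B^3+1)^n\le B^{4n}$ chambers.

Remove the sets $Z$ of lemma 3 for all these hyperplanes. Sort the remaining points by the chamber that contains $\operatorname{Re}w(z)$. Let $P$ be the intersection of such a chamber with $\Pi_0$, and let $\Pi'$ be $P$ shrunk by $T/2$. Since $K^{1/4}\ge(n+1)T$, condition (C2) holds with $i+1$.

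*Step 3: the remainder.* The index $\beta$ of the largest term is constant on $P$. Put $a=a_\beta$, so that

$$E=\sum_{\alpha\ne\beta}\frac{c_\alpha(z)}{a_\beta}e^{(\alpha-\beta)\cdot w}.$$

For $z\in D_2$, each term is at most 1 over $P$. It is therefore at most $e^{-T|\alpha-\beta|/(2R)}$ over $\Pi'$. Equation A.3 gives $|E|\le\kappa$.

Along $w=w(z)$, each nonzero term equals $\tau_{\alpha-\beta}$, formed with $\Pi'$, times a holomorphic function bounded by 1 on $D_2$. Lemma 4 and Cauchy's estimate bound the norm of the sum by $\kappa^2(1+1/r)\le\kappa$. This proves statement 1.

*Step 4: zeros of the coefficients.* Suppose that $\psi$ is holomorphic near $D_{7/2}$, that $|\psi|\le2e^R$ there, and that $\max_{D_2}|\psi|\ge1/2$. By Jensen's formula, it has at most $CR$ zeros in $D_3$. Divide by their Blaschke product in $D_3$, and apply Harnack's inequality to the quotient. At points of $D_1$ at distance at least $\theta^{1/2}r$ from those zeros, this gives

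$$|\psi|\ge\theta^{CR},\qquad|\psi'/\psi|\le CR/(\theta^{1/2}r).$$

By equation A.6, this applies to each of the at most $B^2$ functions $\varphi$ that occur. It also applies to $r\varphi'$ when $\varphi(z_Q)=0$.

Remove the squares $Q'$ for which $D'$ comes within $\theta^{1/2}r$ of any of these zeros. Their area is at most $CB^3\theta r^2$. Intersect the sets from step 2 with the remaining squares. Delete countably many points so that the resulting sets $A'$ have no isolated points. Statement 2 and the bound on the removed area follow.

*Step 5: small and large signals.* If $\beta\ne0$, then $ae^{\beta\cdot x}$ is either below 1 throughout $P$ or above 1 throughout $P$.

In the first case, it is at most $e^{-T/2}$ on $\Pi'$, and lemma 4 gives $\|ae^{k_\beta}\|_{A'}\le\kappa^2$. So $h$ is small.

In the second case, lemma 4 gives $\|a^{-1}e^{-k_\beta}\|_{A'}\le\kappa^2$. Since $A'$ has no isolated points, this also bounds the derivative at points of $A'$. Thus both 1 and $|k'_\beta|$ are at most $\kappa^2|ae^{k_\beta}|$. Since $|\varphi+E|\ge\kappa^{1/10}/2$, the signal $h$ is large. ∎

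### A.5 Adding a Gate

**Lemma 6.** *Take a chart at stage $i<n$. After removal of area at most $B^4\theta^{1/4}r^2$, the set $A$ splits into sets that belong to charts at stage $i+1$, with at most $B^{4n}$ in each square of side $\theta r$.*

*Proof.* We apply lemma 5 to a list of signals that depends on the next gate. The lemma supplies (C2), and the old instances of (C1) and (C3) pass to subsets. It remains to check the new instances.

*Product.* Use the empty list.

*Reciprocal $1/L$.* Use the signal $L$. Its lift is not identically zero, because $L\ne0$ on $A$. By statements 1 and 2, it has no zero on $\mathcal D'$.

*Exponential with a slow index $j+1$.* Here $\Gamma_{j+1}=\Gamma_j$. Let $h$ be the centered version of $\gamma_{j+1}$. We must show that $\hat h$ stays within 1 of a constant. If it vanishes identically, use the empty list. Otherwise, use $h$, and recall that $|h'|\le1$ on $A$.

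If $h$ is small, we are done. It cannot be large, because equation A.7 below would give $|h'|\ge K$. If $\beta=0$, then $h'=a\varphi'(1+O(\kappa^{9/10}))$ on $A'$. So $a|\varphi'|\le2$ at a point of $D'$. Statement 2 gives $a\le2\kappa^{-1/10}$ and $a|\varphi'|\le4$ throughout $D'$. Thus $a\varphi$ varies by at most $64\theta$ on $D'$, and $|aE|\le2\kappa^{9/10}$. This proves (C1).

*Exponential with a free index $j+1$.* The lifted gate is $e^{w_{j+1}}$, so (C1) holds. For each short nonzero $\alpha\in\Gamma_{j+1}$, write $k_\alpha$ as a linear combination of $g_1,\dots,g_{j+1}$. This is a signal at stage $i$, and its lift is the same combination of the $\hat g_l$. Apply lemma 5 to the centered versions $h$ of these signals.

Since $|h'|\ge K$ on $A$, no lift vanishes identically and no $h$ is small. We verify (C3) for $h$ in the two remaining cases.

Suppose that $\beta=0$. On the convex set $D'$, the derivative $\varphi'$ is constant up to a factor $1+O(\theta^{2/5})$. The Lipschitz constant of $E(z,w(z))$ on $A'$ is at most $\kappa^{9/10}\inf_{D'}|\varphi'|$, and the same bound holds for its derivative at points of $A'$. Both inequalities in (C3) follow, with constant $O(\theta^{2/5})$.

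Suppose that $h$ is large, and write $k=k_\beta$. On $A'$, we have

$$h=ae^{k+\psi},\qquad \psi=\log\varphi+\log(1+E/\varphi).$$

By statements 1 and 2, the Lipschitz constant of $\psi$ on $A'$ is at most $2\theta^{-n-1}\le\theta K$. Hence

$$h'=hk'(1+O(\theta)),\qquad |h'|\ge\tfrac12|h||k'|\ge|k'|\ge K.\tag{A.7}$$

This computation is valid for any large signal.

Let $z,z'\in A'$, with $\Delta=z'-z$ and $|\Delta|\le|h'(z)|^{-1/2}$. By equation A.7, the old condition (C3) applies to $k$ at this pair. Moreover,

$$|k'(z)\Delta|\le\big(2|k'(z)|/|h(z)|\big)^{1/2}\le(2\kappa)^{1/2}\le\theta .$$

The increment of $k+\psi$ is therefore $k'(z)\Delta(1+O(\eta_i))$, and it has modulus $O(\theta)$. Exponentiating and using equation A.7 at both points, we obtain

$$h(z')-h(z)=h'(z)\Delta\,(1+O(\eta_i)),\qquad h'(z')=h'(z)(1+O(\eta_i)).$$

The implied constants are absolute. We choose $C_0$ to exceed them, and (C3) holds with $\eta_{i+1}$. ∎

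### A.6 Proofs of the Theorems

**Proof of Theorem 1.** Fix a type. In each unit grid square of the rescaled plane, the points of that type, if there are any, form a chart at stage 0 with $\Pi=W$. Apply lemma 6 for $i=0,\dots,n-1$. Then apply lemma 5 to the signal $F$, or to the empty list if $\hat F$ vanishes identically.

Consider a resulting set $A'$ that contains a point with $|F|\le1$. We claim that

$$F=\Phi+G\ \text{ on }A',\qquad |\Phi|\le4\text{ on }D',\qquad \|G\|_{A'}\le\kappa^{1/2},\tag{A.8}$$

with $\Phi$ holomorphic on $D'$. The signal $F$ is not large. If it is zero or small, take $\Phi=0$. If $\beta=0$, then $a|\varphi|\le2$ at one point, so $a\le2\kappa^{-1/10}$ and $a|\varphi|\le4$ on $D'$. In that case, take $\Phi=a\varphi$.

Return to the original unit of length. The side of $Q'$ is $\theta^{n+2}/\Omega_s$. This is a power of $\theta$ and is at least $\theta^{12n^2}$. The Lipschitz constant of $G$ is therefore at most $\kappa^{1/2}\theta^{-12n^2}\le\theta$. By Cauchy's estimate, $|\Phi''|\le\theta^{-24n^2}$ on $Q'$. On each subsquare of side $\rho=\theta^{25n^2}$, the derivative $\Phi'$ thus differs from its central value $b$ by at most $\theta$. This proves equation 3.1.

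For each type, at most $B^{4n(n+1)}$ sets lie over a square at any stage. Each of the $n+1$ refinements removes, from each set, at most $B^4\theta^{1/4}$ times the area of its square. Summing over all types, the removed area is at most

$$(n+1)^2B^{\,n+4n(n+1)+4}\,\theta^{1/4}.$$

The factor in front of $\theta^{1/4}$ also bounds the number of sets in each final square. Since $B=2^{O(n^3)}$, it is at most $2^{Cn^5}$. ∎

**Proof of Theorem 2.** Put $1/\theta=\lfloor\varepsilon^{-1/(26n^2)}\rfloor$. If this integer is 1, the asserted bound is trivial. Otherwise, apply theorem 1 to $F/(1+\max_I|f|)$.

Let $z,z'$ belong to one of the resulting sets, in a square with center $z_0$, and suppose that $|F-f|\le\varepsilon$ at both points. Put $\Delta=z'-z$. By equation 3.1 and Taylor's formula,

$$\Big|b_1\Delta+\frac{\partial f}{\partial\bar z}(z_0)\,\bar\Delta\Big|\le C_f(\varepsilon+\theta\rho+\rho^2)\le3C_f\theta\rho ,$$

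where $b_1$ is a constant that depends only on the set.

The real-linear map of $\Delta$ on the left has norm at least $a$. So these points lie in a strip of width $O(C_f\theta\rho/a)$, and they fill at most a fraction $O(C_f\theta/a)$ of the square. Sum over the sets and the squares, and add the exceptional area. After enlarging $C_f$, the total is at most $C_fM\theta^{1/4}$. Finally, $\theta\le2\varepsilon^{1/(26n^2)}$. ∎

**Proof of Theorem 3.** After renumbering the inputs, there is a closed cube in $U$ on which $f$ is $C^2$ and $|\partial f/\partial\bar z_1|$ is bounded below by a positive constant. Let $\delta_f$ be half its volume.

Fixing $z_2,\dots,z_d$ and rescaling $z_1$ turns the network into a one-input circuit with at most $n=2N$ gates. Theorem 2 applies on each such slice, with one constant $C_f$. By Fubini's theorem,

$$\tfrac12\le C_f\,2^{Cn^5}\varepsilon^{1/(104n^2)}.$$

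Hence $\log(1/\varepsilon)\le104n^2(Cn^5+\log(2C_f))$, which gives the result. ∎

## References

Ax, J. (1971). On Schanuel's conjectures. *Annals of Mathematics, 93*, 252–268.

Bartlett, P. L., Maiorov, V., & Meir, R. (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation, 10*, 2159–2173.

Binyamini, G., & Novikov, D. (2019). Complex cellular structures. *Annals of Mathematics, 190*, 145–248.

Caragea, A., Lee, D. G., Maly, J., Pfander, G., & Voigtlaender, F. (2022). Quantitative approximation results for complex-valued neural networks. *SIAM Journal on Mathematics of Data Science, 4*. arXiv:2102.13092.

Geuchen, P., & Voigtlaender, F. (2023). Optimal approximation using complex-valued neural networks. In *Advances in Neural Information Processing Systems, 36*. arXiv:2303.16813.

Hayman, W. K. (1994). *Multivalent functions* (2nd ed.). Cambridge: Cambridge University Press.

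Karpinski, M., & Macintyre, A. (1997). Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *Journal of Computer and System Sciences, 54*, 169–176.

Khovanskii, A. G. (1991). *Fewnomials*. Providence, RI: American Mathematical Society.

Kim, T., & Adalı, T. (2003). Approximation by fully complex multilayer perceptrons. *Neural Computation, 15*, 1641–1666.

Laczkovich, M., & Ruzsa, I. Z. (2000). Elementary and integral-elementary functions. *Illinois Journal of Mathematics, 44*, 161–182.

Richardson, D., Salvy, B., Shackell, J., & van der Hoeven, J. (1996). Asymptotic expansions of exp-log functions. In *Proc. of ISSAC 1996*. New York: ACM.

van der Hoeven, J. (2001). *Complex transseries solutions to algebraic differential equations* (Tech. Rep.). Orsay: Université Paris-Sud.

Voigtlaender, F. (2023). The universal approximation theorem for complex-valued neural networks. *Applied and Computational Harmonic Analysis, 64*, 33–61.

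Vozmishchev, A. (2026). *Description complexity bounds for analytic approximations of Lipschitz functions*. arXiv:2610.14893.

Yarotsky, D. (2021). Elementary superexpressive activations. In *Proc. of the 38th International Conference on Machine Learning*.

Yarotsky, D. (2023). Structure of universal formulas. In *Advances in Neural Information Processing Systems, 36*. arXiv:2311.03910.

Yarotsky, D., & Zhevnerchuk, A. (2020). The phase diagram of approximation rates for deep neural networks. In *Advances in Neural Information Processing Systems, 33*.
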